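\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Exact Risk Estimation under a Gaussian Time-Varying Autoregressive Model Can Require $2^{T-1}$ Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pascal and Vaiter proposed Stein-type risk estimates for time-varying autoregressive Poisson observations in the small noise limit, and left the Gaussian case for future work. This paper establishes the limits of that extension for the prediction risk, when the noise variance $\alpha^2$ is known and the memory is linear, with nonnegative weights and a positive first weight. For a series of length $T$, the exact Stein lemma is unique and is a differential operator of order $2^{T-1}$. Among estimators that agree with maximum likelihood outside a compact set on which the memory terms do not vanish, $2^{T-1}$ continuous derivatives guarantee an unbiased risk estimate, and $2^{T-1}-1$ do not. On fixed smooth estimators of this kind, linear corrections with polynomially bounded coefficients using $k<2^{T-1}$ derivatives have optimal bias of order exactly $\alpha^{2k+2}$. For $T\geq3$, the piecewise linear $\ell_1$ estimator has no unbiased risk estimate, at any noise level and any positive regularization parameter. Allowing bias does not remove the obstruction. From $n$ independent series, with $T$ and $\alpha$ fixed, every estimate of its total risk has worst-case mean squared error at least $n(\log n)^{1-3\cdot2^{-T}-o(1)}$, against $O(n)$ without autoregression.
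\end{abstract}

\tableofcontents

\section{Introduction}

\noindent\textbf{Context.}
The hyperparameters of a variational estimator are often tuned by minimizing a statistic whose mean is the risk. For a signal in white Gaussian noise, Stein's Unbiased Risk Estimate (SURE)~\cite{stein} builds such a statistic from the first derivatives of the estimator. Pascal and Vaiter~\cite{pv} sought the same tool for observations $Y_t$ with conditional mean $x_t\Psi_t(Y_1,\dots,Y_{t-1})$, where the reproduction coefficient $x_t$ is unknown and varies with time. For Poisson noise they derived risk estimates, justified in the small noise limit, which can be evaluated from one directional derivative. Their framework also contains the additive Gaussian model. They indicate that their argument should carry over to it~\cite[Section~3.2]{pv}, and list this extension first among their perspectives~\cite[Section~6]{pv}. The present work asks how accurate such an extension can be, and whether it can be made exact.

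\medskip
\noindent\textbf{Related works.}
Without autoregression, one weak derivative is enough. SURE is exact for generalized lasso estimators~\cite{tt}, and Bellec and Zhang~\cite{bz} showed that even its mean squared error involves only first derivatives. Stein's lemma extends to exponential families~\cite{hudson,eldar}, with applications to trend filtering~\cite{sadhanala}. These formulas do not yield the prediction risk in the present model, a curved exponential family whose natural parameters are quadratic in $x$. Cross validation has been analyzed for locally stationary processes~\cite{rd}, in the different regime of long series with smooth coefficients.

Several ideas used below come from earlier work. Raphan and Simoncelli~\cite{rs} obtain risk estimates from the adjoint of an operator that has the likelihoods as eigenfunctions. The study of polynomially constrained exponential families through differential operators goes back to Wijsman~\cite{wijsman} and to Kagan and Palamodov~\cite{kp}. The doubling found here parallels the degree $2^{T-1}$ reached by inverses of triangular quadratic maps~\cite{bcw}. In short panels with random coefficients, slow rates caused by small denominators were studied by Graham and Powell~\cite{gp}, and the link between identification and unbiased estimation by Lee~\cite{lee}. The main obstruction below is of another kind, as it occurs where all denominators are bounded away from zero. Finally, the minimax bound uses the classical comparison of two priors~\cite{tsybakov}, together with Hermite expansions as in~\cite{cl}. No earlier lower bound on the regularity needed for risk estimation in this model appears to be available.

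\medskip
\noindent\textbf{Contributions and outline.}
All results concern the prediction risk under the linear Gaussian model of Section~\ref{sec:model}. Section~\ref{sec:ure} derives an exact Stein lemma, of order $2^{T-1}$, and proves that every unbiased risk estimate must agree with it. This gives the exact regularity threshold for estimators whose residual is compactly supported away from the zeros of the memory (Theorem~\ref{thm:exact}). It also gives the optimal bias of linear corrections of every lower order (Theorem~\ref{thm:bias}). Section~\ref{sec:tf} shows that, for $T\geq 3$, the Gaussian version of the piecewise linear estimator of~\cite{pv} has no unbiased risk estimate (Theorem~\ref{thm:tf}). Section~\ref{sec:panel} drops the unbiasedness requirement and proves minimax lower bounds for risk estimation and hyperparameter selection from many independent series (Theorem~\ref{thm:minimax}). Proofs are gathered in the appendices.

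\medskip
\noindent\textbf{Notations.}
A \emph{box} is a product $K=K_1\times\dots\times K_T$ of nonempty bounded open intervals. The density of $\mathcal N(0,\alpha^2)$ is $\varphi_\alpha$, $\partial_t$ stands for $\partial/\partial y_t$, and $u_+=\max(u,0)$. The adjoint of a differential operator $B$ with respect to Lebesgue measure is $B^*$. The space $C_c^k(\Omega)$ consists of $C^k$ functions, scalar or vector-valued, with compact support in $\Omega$. Positive constants $c,C$ may change from line to line.

\section{Gaussian time-varying autoregressive model}
\label{sec:model}

\subsection{Observation model}

\begin{definition}[{\cite[Examples 1 and 2]{pv}}]
\label{def:model}
Let $T\geq2$, $\alpha>0$, $Y_0>0$, $\psi_1>0$ and $\psi_2,\psi_3,\ldots\geq0$ be known. Set $\Psi_1=Y_0$ and $\Psi_t(y)=\sum_{s=1}^{t-1}\psi_sy_{t-s}$ for $t\geq2$. Observations with reproduction coefficient $x\in\R^T$ satisfy
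\[
Y_t\mid Y_1,\dots,Y_{t-1}\sim\mathcal N\big(x_t\Psi_t(Y),\alpha^2\big),\qquad t=1,\dots,T.
\]
\end{definition}

With $r_t=y_t-x_t\Psi_t(y)$, the density of $Y$ is $p_x=\prod_t\varphi_\alpha(r_t)$. The partial products over $t\leq j$ and over $t>j$ are denoted $p_x^j$ and $p_x^{>j}$. Throughout,
\[
\Omega_j=\{y\in\R^j:\Psi_1(y)\cdots\Psi_j(y)\neq0\},\qquad\Omega=\Omega_T,\qquad d=2^{T-1},
\]
and $\Omega_0$ is a single point. The open set $\Omega$ has full measure and contains $(0,\infty)^T$.

\subsection{Variational estimators}

An estimator $\widehat X:\Omega\to\R^T$ is described by its \emph{residual}
\[
f_t(y)=\Psi_t(y)\widehat X_t(y)-y_t .
\]
The maximum likelihood estimator corresponds to $f=0$. Residuals are always assumed measurable and bounded by a polynomial in $y$.

\begin{example}[Piecewise linear estimator]
For $T\geq3$ and $\lambda>0$, the penalty of~\cite[Section~4.2]{pv} combined with the Gaussian discrepancy gives
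\begin{equation}
\label{eq:tf}
\widehat X(y;\lambda)=\operatorname*{argmin}_{x}\ \frac1{\alpha^2}\sum_{t=1}^T\big(y_t-x_t\Psi_t(y)\big)^2+\lambda\|\mathbf D_2x\|_1,
\end{equation}
where $(\mathbf D_2x)_t=x_{t+2}-2x_{t+1}+x_t$. The minimization is over $\R^T$ or $\R_+^T$, and the results hold for both choices. The minimizer is unique for $y\in\Omega$. Comparison with $x=0$ shows that its residual $f^\lambda$ satisfies $\|f^\lambda(y)\|\leq\|y\|$.
\end{example}

\section{Unbiased risk estimators}
\label{sec:ure}

\subsection{General framework}

The prediction risk is $\cP(x)=\E_x\sum_t\Psi_t^2(\widehat X_t-x_t)^2$. Since $\Psi_t(\widehat X_t-x_t)=f_t+r_t$,
\begin{equation}
\label{eq:risk}
\cP(x)=\E_x\|f\|^2+2\,\cC_f(x)+T\alpha^2,\qquad\text{where}\quad\cC_g(x)=\sum_{t=1}^T\E_x[g_t\,r_t].
\end{equation}
Only the covariance term $\cC_f$ is difficult to estimate. A statistic is \emph{unbiased on $K$} for a function of $x$ if, for every $x\in K$, it is integrable under $p_x$ and its mean is the value of that function. No form is imposed on the statistic, and it may depend on $K$.

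\subsection{An autoregressive Gaussian lemma}

Define differential operators on $\Omega$, for $t=T,T-1,\dots,1$, by
\begin{equation}
\label{eq:rec}
B_t=-\alpha^2\partial_t+\sum_{s>t}\psi_{s-t}B_sA_s,\qquad A_t=\frac1{\Psi_t}\,(y_t-B_t).
\end{equation}
Their coefficients are polynomials in $y$ and in the $1/\Psi_s$. Let $A_t^j$ and $B_t^j$ be the operators on $\Omega_j$ obtained with horizon $j$ in place of $T$.

\begin{lemma}
\label{lem:op}
\emph{(i)} $A_t$ and $B_t$ have order $2^{T-t}$. The part of highest order of $A_t$ is $a_t\partial_T^{2^{T-t}}$, where $a_t$ vanishes nowhere on $\Omega$.

\emph{(ii)} For $0\leq j\leq T$, every smooth $\eta$ on $\Omega_j$ and every $x\in\mathbb C^T$,
\[
A_t(\eta\,p_x^{>j})=\begin{cases}x_t\,\eta\,p_x^{>j}&\text{if }t>j,\\(A_t^j\eta)\,p_x^{>j}&\text{if }t\leq j,\end{cases}
\qquad
B_t(\eta\,p_x^{>j})=\begin{cases}r_t\,\eta\,p_x^{>j}&\text{if }t>j,\\(B_t^j\eta)\,p_x^{>j}&\text{if }t\leq j.\end{cases}
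\]
In particular, $A_tp_x=x_tp_x$ and $B_tp_x=r_tp_x$.
\end{lemma}

The order doubles because differentiating $p_x$ in $y_t$ produces the factor $x_{t+1}r_{t+1}$. This factor is quadratic in the unknown $x_{t+1}$, so removing it takes two applications of the identity at time $t+1$.

For a polynomially bounded measurable $g:\Omega\to\R^T$, define the distribution
\[
\cS g=\sum_tB_t^*g_t,\qquad\text{that is,}\qquad\langle\cS g,q\rangle=\sum_t\int g_t\,B_tq\,dy\quad\text{for }q\in C_c^\infty(\Omega).
\]

\begin{lemma}[Autoregressive Gaussian lemma and its converse]
\label{lem:stein}
\emph{(i)} If $g\in C_c^d(\Omega)$, then $\cC_g(x)=\E_x[\cS g]$ for all $x\in\R^T$.

\emph{(ii)} Let $g$ be measurable and polynomially bounded. If $V$ is unbiased for $\cC_g$ on some box, then $V=\cS g$ as distributions on $\Omega$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:op} and~\ref{lem:stein} are proved in Appendix~\ref{app:stein}.
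\end{proof}

Part (ii) is what turns the formula into a lower bound: when $\cS g$ is not a function, no other statistic can take its place.

\subsection{The regularity threshold}

\begin{theorem}
\label{thm:exact}
Under Definition~\ref{def:model}, let $d=2^{T-1}$.

\emph{(i)} If the residual $f$ belongs to $C_c^d(\Omega)$, then
\begin{equation}
\label{eq:agure}
\mathsf{AGURE}=\|f\|^2+2\,\cS f+T\alpha^2
\end{equation}
is bounded and unbiased for $\cP$ on $\R^T$. Every estimate that is unbiased on some box equals it almost everywhere.

\emph{(ii)} There is an estimator with residual in $C_c^{d-1}(\Omega)$ whose risk has no unbiased estimate on any box.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{example}
For $T=2$, the correction term in~\eqref{eq:agure} is
\[
\cS f=\alpha^2(\partial_1f_1+\partial_2f_2)+\alpha^2\frac{y_2}{y_1}\,\partial_2f_1-\frac{\alpha^4}{y_1}\,\partial_2^2f_1 .
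\]
The first term is Stein's divergence. For $f=(y_2,0)$, the function $\cS f=\alpha^2y_2/y_1$ is not integrable, so by Lemma~\ref{lem:stein}(ii) no unbiased risk estimate exists. Hence the support condition in Theorem~\ref{thm:exact}(i) cannot simply be dropped.
\end{example}

\subsection{Estimates using fewer derivatives}

The Monte Carlo estimates of~\cite[Section~3.4]{pv} are linear in the first derivatives of the estimator. The next definition covers corrections of this type at every order.

\begin{definition}
\label{def:rule}
A \emph{rule of order $k$} associates with each smooth residual $f$ the statistic
\[
\cO_\alpha[f]=\|f\|^2+c_\alpha+2\sum_{t=1}^T\sum_{|\beta|\leq k}n_{t,\beta,\alpha}\,\partial^\beta f_t .
\]
Here $c_\alpha$ and $n_{t,\beta,\alpha}$ are measurable functions of $y$ that do not depend on $f$, and $c_\alpha$ is integrable under the laws considered. On each compact subset of $\Omega$, the $n_{t,\beta,\alpha}$ are bounded by some power of $1/\alpha$ as $\alpha\to0$.
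\end{definition}

\begin{theorem}
\label{thm:bias}
Let $0\leq k<2^{T-1}$.

\emph{(i)} There is a rule of order $k$ whose bias is $O(\alpha^{2k+2})$ as $\alpha\to0$, uniformly in $x\in\R^T$, for every fixed $f\in C_c^\infty(\Omega)$.

\emph{(ii)} For every box $K\subset(0,\infty)^T$ there are $c>0$ and a set $\mathcal F\subset C_c^\infty(\Omega)$ of $k+3$ residuals such that every rule of order $k$ satisfies
\[
\liminf_{\alpha\to0}\ \alpha^{-2k-2}\max_{f\in\mathcal F}\,\sup_{x\in K}\big|\E_x\cO_\alpha[f]-\cP_f(x)\big|\geq c,
\]
where $\cP_f$ is the risk of the estimator with residual $f$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\begin{remark}
For $k=1$, the proof shows that the optimal order $\alpha^4$ is attained by
\begin{equation}
\label{eq:first}
\|f\|^2+T\alpha^2+2\alpha^2\operatorname{tr}\big(\mathbf J(\mathbf I-\mathbf L)^{-1}\big),
\end{equation}
where $\mathbf J_{ts}=\partial_sf_t$, and $\mathbf L_{st}=\psi_{s-t}y_s/\Psi_s$ for $s>t$ and $0$ otherwise. A Monte Carlo evaluation of the trace needs one triangular solve and one directional derivative. Neglecting the effect of $y_t$ on later memory terms, as in the derivation of~\cite[Lemma~1]{pv}, amounts to setting $\mathbf L=0$, and leaves a bias of order $\alpha^2$. For instance, if $f=(y_2,0,\dots,0)$ near a noiseless trajectory in $\Omega$, that bias is $-2\psi_1x_2\alpha^2+o(\alpha^2)$.
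\end{remark}

\section{Application to piecewise linear estimation}
\label{sec:tf}

The counterexample of Theorem~\ref{thm:exact}(ii) is built for the purpose. Estimator~\eqref{eq:tf} meets the same obstruction, because its derivative jumps when a knot appears.

\begin{definition}
A map $g:\Omega\to\R^T$ has a \emph{ridge of order $m>0$} if, near some $y^*\in\Omega$,
\[
g=g^0+(h_+)^m\,v,
\]
where $g^0$ and $v$ are smooth vector fields, $h$ is a real analytic function, $h(y^*)=0$, $\partial_Th(y^*)\neq0$ and $v_1(y^*)\neq0$.
\end{definition}

\begin{theorem}
\label{thm:tf}
Let $T\geq3$, $\alpha>0$ and $0<\lambda<\lambda'$, and let $\cP_\lambda$ be the risk of estimator~\eqref{eq:tf}. Both $f^\lambda$ and $f^\lambda-f^{\lambda'}$ have a ridge of order $1$. Neither $\cP_\lambda$ nor $\cP_\lambda-\cP_{\lambda'}$ has an unbiased estimate on any box.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:tf}.
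\end{proof}

Tuning $\lambda$ only requires the risk up to an additive term independent of $\lambda$. The statement on differences rules out exact unbiasedness in this weaker sense as well.

\section{Application to collections of time series}
\label{sec:panel}

Suppose that $n$ independent series follow Definition~\ref{def:model}, with unrelated coefficients $x^1,\dots,x^n$ in a box $K$, and that the same estimator is applied to each series. The model constants $T,\alpha,Y_0,\psi$ are fixed. In the white noise model, summing the SUREs of a Lipschitz estimator gives its total risk with mean squared error $O(n)$. By Theorem~\ref{thm:exact}(i), the same holds here for residuals in $C_c^d(\Omega)$.

A \emph{selector} uses all the data to pick one of two estimators for the whole collection. Its \emph{regret} is the total risk of the estimator picked minus the smaller of the two total risks. Risk estimates with mean squared error $O(n)$ yield a selector with expected regret $O(\sqrt n)$.

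\begin{theorem}
\label{thm:minimax}
Let $\cR$ be the risk of an estimator with residual $g$, or the difference of the risks of two estimators whose residuals differ by $g$. Assume that $g$ has a ridge of order $m<2^{T-1}-\frac12$. Let $K$ be any box and
\[
\gamma<1-\frac{2m+1}{2^T}.
\]
Then the following hold for all sufficiently large $n$.

\emph{(i)} Every statistic $\cO$ computed from the $n$ series satisfies
\[
\sup_{x^1,\dots,x^n\in K}\E\Big(\cO-\sum_{i=1}^n\cR(x^i)\Big)^2\geq n(\log n)^\gamma .
\]

\emph{(ii)} If $\cR$ is a difference of risks and takes both signs on $K$, every selector has worst-case expected regret at least $\sqrt n\,(\log n)^{\gamma/2}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

By Theorem~\ref{thm:tf}, this applies to estimator~\eqref{eq:tf}, and to the choice between two positive values of $\lambda$, with any $\gamma<1-3\cdot2^{-T}$. The sign condition in (ii) only excludes the case where one estimator dominates the other on $K$.

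The theorem also applies to $f=(\chi(y)(y_T-y_T^*)_+^{d-3/4},0,\dots,0)$, where $\chi\in C_c^\infty(\Omega)$ and $\chi(y^*)\neq0$, with any $\gamma<2^{-T-1}$. This residual belongs to $C_c^{d-1}(\Omega)$. Consequently, \emph{the rate $O(n)$ is attainable for every residual in $C_c^k(\Omega)$, by biased or unbiased estimates, if and only if $k\geq2^{T-1}$}.

\section{Conclusion and perspectives}

In the linear Gaussian time-varying autoregressive model, each further observation doubles the order of the exact Stein lemma. On fixed residuals in $C_c^\infty(\Omega)$, first-order rules reach a bias of order $\alpha^4$ and no better. For the piecewise linear estimator, neither exact unbiasedness nor the usual accuracy of SURE over many series can be achieved.

These results do not bear on the Poisson theorems of~\cite{pv}, and they are compatible with asymptotic unbiasedness as $\alpha\to0$. The sample size from which Theorem~\ref{thm:minimax} applies depends on the model, and its exponent is not claimed to be optimal. A matching upper bound, and the case of a single series of growing length, remain open.

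\appendix

\section{Autoregressive Gaussian lemma}
\label{app:stein}

\begin{proof}[Proof of Lemma~\ref{lem:op}]
(i) One has $A_T=(y_T+\alpha^2\partial_T)/\Psi_T$, so $a_T=\alpha^2/\Psi_T$. Assume the claim for all $s>t$. The leading part of $B_s$ is then $-\Psi_sa_s\partial_T^{2^{T-s}}$. In~\eqref{eq:rec}, the term $\psi_1B_{t+1}A_{t+1}$ has order $2^{T-t}\geq2$, and all other terms have lower order. Hence $a_t=\psi_1\Psi_{t+1}a_{t+1}^2/\Psi_t$, which does not vanish.

(ii) For each $t$, the identities for $A_t$ and $B_t$ are equivalent. They are proved by backward induction on $t$, for all $\eta$ at once, using
\[
\alpha^2\partial_tp_x^{>j}=\Big(-r_t\mathbf 1_{t>j}+\sum_{s>\max(t,j)}\psi_{s-t}x_sr_s\Big)p_x^{>j}.
\]
By induction, $B_sA_s(\eta p_x^{>j})=x_sr_s\eta p_x^{>j}$ for $s>\max(t,j)$. These terms of~\eqref{eq:rec} cancel the sum just displayed. If $t>j$, then $\partial_t\eta=0$ and $r_t\eta p_x^{>j}$ remains. If $t\leq j$, what remains is
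\[
\Big(-\alpha^2\partial_t\eta+\sum_{t<s\leq j}\psi_{s-t}B_s^jA_s^j\eta\Big)p_x^{>j}=(B_t^j\eta)\,p_x^{>j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Part (i) follows by integrating $\int g_tr_tp_x=\int g_tB_tp_x$ by parts.

For (ii), let $K$ be the box, and set $\Lambda(q)=\int_\Omega(Vq-\sum_tg_tB_tq)\,dy$ whenever the integrand is integrable. Consider the statement
\[
(H_j)\qquad\Lambda(\eta\,p_x^{>j})=0\quad\text{for all complex-valued }\eta\in C_c^\infty(\Omega_j)\text{ and all }x\in K.
\]
These integrals converge. Indeed, $p_x^j$ is bounded below on the support of $\eta$, so by Lemma~\ref{lem:op}(ii) the integrand is bounded by $Wp_x$, where $W=C(|V|+(1+\|y\|)^C)$. The hypothesis is $(H_0)$ and the conclusion is $(H_T)$.

Assume $(H_{j-1})$, and fix $x\in K$ and $\eta\in C_c^\infty(\Omega_j)$. Write $y'=(y_1,\dots,y_{j-1})$, and let $\Sigma'$ be the projection of the support of $\eta$ on these coordinates. It is a compact set on which $\Psi_1,\dots,\Psi_j$ do not vanish. For a smooth $\zeta(y')$ supported in $\Sigma'$, the function
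\begin{equation}
\label{eq:strip}
z\mapsto\Lambda\big(\zeta\,\varphi_\alpha(y_j-z\Psi_j)\,p_x^{>j}\big)
\end{equation}
vanishes on $K_j$ by $(H_{j-1})$. If $z$ is bounded, $\operatorname{Re}z\in[b,b']\subset K_j$ and $y'\in\Sigma'$, then
\[
|\varphi_\alpha(y_j-z\Psi_j)|\leq C\varphi_\alpha(y_j-b\Psi_j)+C\varphi_\alpha(y_j-b'\Psi_j).
\]
The integrand in~\eqref{eq:strip} is thus dominated by $W$ times a sum of two densities with parameters in $K$. Hence~\eqref{eq:strip} is holomorphic on the strip $\operatorname{Re}z\in K_j$, and vanishes there.

Put $u=\Psi_jr_j/\alpha^2$, so that $(y',u)$ are smooth coordinates on $\Omega_j$. For real $s$,
\[
\varphi_\alpha\big(y_j-(x_j+\mathrm is)\Psi_j\big)=\varphi_\alpha(r_j)\,e^{\mathrm isu}\,e^{s^2\Psi_j^2/(2\alpha^2)}.
\]
Fourier inversion in $u$ gives $\eta/\varphi_\alpha(r_j)=\int_\R\zeta_s(y')e^{\mathrm isu}ds$. The $\zeta_s$ are smooth and supported in $\Sigma'$, and they decay faster than any power of $s$, as do all their derivatives in $y'$. Taking $z=x_j+\mathrm is$ and $\zeta=\zeta_se^{-s^2\Psi_j^2/(2\alpha^2)}$ in~\eqref{eq:strip} yields
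\[
\Lambda\big(\zeta_s\,e^{\mathrm isu}\varphi_\alpha(r_j)\,p_x^{>j}\big)=0\qquad\text{for all }s\in\R.
\]
By Lemma~\ref{lem:op}(ii), the integrand here is bounded by $(1+|s|)^{-2}Wp_x$. Integration in $s$ and Fubini's theorem give $(H_j)$.
\end{proof}

\section{Regularity threshold}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By~\eqref{eq:risk}, a statistic $\cO$ is unbiased for $\cP$ if and only if $(\cO-\|f\|^2-T\alpha^2)/2$ is unbiased for $\cC_f$. Part (i) therefore follows from Lemma~\ref{lem:stein}, since $\cS f$ is continuous with compact support.

For (ii), take $F\in C^{d-1}(\R)$ such that $F^{(d-1)}$ is strictly increasing and has zero derivative almost everywhere. The distribution $F^{(d)}$ is then a singular measure with full support. Let $f=(\chi(y)F(y_T),0,\dots,0)$ with $0\neq\chi\in C_c^\infty(\Omega)$. By Lemma~\ref{lem:op}(i), and since $d$ is even,
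\[
\cS f=-\Psi_1a_1\chi\,F^{(d)}(y_T)+\text{a continuous function}.
\]
This measure has a nonzero singular part. An unbiased estimate of $\cC_f$ would be a locally integrable function equal to $\cS f$ by Lemma~\ref{lem:stein}(ii), which is impossible.
\end{proof}

\section{Estimates using fewer derivatives}
\label{app:bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
\emph{Upper bound.} Taking adjoints in~\eqref{eq:rec} gives
\[
B_t^*=\alpha^2\partial_t+\sum_{s>t}\psi_{s-t}(y_s-B_s^*)\Psi_s^{-1}B_s^*.
\]
By induction, $B_t^*1=0$ and
\[
B_t^*=\sum_{|\beta|\geq1}b_{t,\beta}(y,\alpha^2)\,\alpha^{2|\beta|}\partial^\beta,
\]
where the $b_{t,\beta}$ are polynomials in $\alpha^2$ with coefficients smooth on $\Omega$. Keeping only the terms $|\beta|\leq k$ in~\eqref{eq:agure} changes it by $O(\alpha^{2k+2})$, uniformly in $y$. This proves (i).

\emph{Leading coefficients.} The commutator of $\alpha^2\partial_s$ with a coefficient carries an extra factor $\alpha^2$. Hence the polynomials $b_t(y,\xi)=\sum_\beta b_{t,\beta}(y,0)\xi^\beta$ satisfy
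\[
b_t=\xi_t+\sum_{s>t}\psi_{s-t}(y_s-b_s)b_s/\Psi_s .
\]
Their linear parts form the vector $(\mathbf I-\mathbf L^\top)^{-1}\xi$, which gives~\eqref{eq:first}. Next, let $P_t(u)=-b_t(y,(0,\dots,0,-u))$. Then
\[
P_T=u,\qquad P_t=\sum_{s>t}\psi_{s-t}(y_sP_s+P_s^2)/\Psi_s\quad(t<T).
\]
For $y\in(0,\infty)^T$, all coefficients of these polynomials are nonnegative. The term $s=t+1$ shows by induction that those of $u,u^2,\dots,u^{2^{T-t}}$ in $P_t$ are positive. As $k+1\leq d$, the coefficient $b_\star(y,\alpha^2)=b_{1,(0,\dots,0,k+1)}(y,\alpha^2)$ therefore satisfies $(-1)^kb_\star(y,0)>0$ on $(0,\infty)^T$.

\emph{Test residuals.} The map $Z(y)=(y_t/\Psi_t(y))_t$ is a diffeomorphism of $(0,\infty)^T$. Fix a nonzero $q\geq0$ in $C_c^\infty(Z^{-1}(K))$, and $\chi\in C_c^\infty((0,\infty)^T)$ equal to $1$ near the support of $q$. Let $\mathcal F$ consist of $0$ and of
\[
f^{(j)}=(\chi\,y_T^j,0,\dots,0),\qquad0\leq j\leq k+1.
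\]
Given a rule of order $k$, let $\delta_\alpha$ be its largest absolute bias over $\mathcal F$ and $K$, and set
\[
w_j=\Big(B_1^*-\sum_{|\beta|\leq k}n_{1,\beta,\alpha}\partial^\beta\Big)(\chi\,y_T^j).
\]
Subtracting the biases at $0$ and at $f^{(j)}$ gives $|\E_xw_j|\leq\delta_\alpha$ on $K$. The $w_j$ vanish outside the support of $\chi$ and are $O(\alpha^{-M_0})$ for some $M_0$. The only nonzero derivative of $z\mapsto(z_T-y_T)^{k+1}$ at $z=y$ is $\partial_T^{k+1}$. Thus, on the support of $q$,
\begin{equation}
\label{eq:extract}
\sum_{j=0}^{k+1}\binom{k+1}j(-y_T)^{k+1-j}w_j(y)=(k+1)!\,\alpha^{2k+2}\,b_\star(y,\alpha^2).
\end{equation}

\emph{Averaging over $x$.} Let $D=\prod_t\Psi_t$ and $\xi\sim\mathcal N(0,\mathbf I)$. For $\pi\in C_c^\infty(K)$ and any integer $M\geq1$, Taylor's formula gives, uniformly on the support of $\chi$,
\[
D(y)\int\pi(x)p_x(y)\,dx=\E\,\pi\big(Z(y)+\alpha(\xi_t/\Psi_t(y))_t\big)=\sum_{i<M}\alpha^{2i}(L_i\pi)(Z(y))+O(\alpha^{2M}).
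\]
Here $L_0$ is the identity, and the $L_i$ are differential operators with smooth coefficients. Given $\tilde q\in C_c^\infty(Z^{-1}(K))$, set $\pi_0=(D\tilde q)\circ Z^{-1}$ and $\pi_i=-\sum_{l=1}^iL_l\pi_{i-l}$. Then $\pi=\sum_{i<M}\alpha^{2i}\pi_i$ is supported in $K$, and $\int\pi p_x\,dx=\tilde q+O(\alpha^{2M})$ on the support of $\chi$. Consequently,
\[
\Big|\int\tilde q\,w_j\Big|\leq\big(\|\pi_0\|_{L^1}+o(1)\big)\delta_\alpha+O(\alpha^{2M-M_0}).
\]
Choose $2M>M_0+2k+2$, integrate~\eqref{eq:extract} against $q$, and apply this bound to each $\tilde q=q\,y_T^{k+1-j}$. The result is
\[
\alpha^{2k+2}\Big(\Big|\int q\,b_\star(\cdot,0)\Big|-o(1)\Big)\leq C\delta_\alpha,
\]
with $C$ independent of the rule. The integral is nonzero, which proves (ii).
\end{proof}

\section{Piecewise linear estimation}
\label{app:tf}

The following test functions detect a ridge. Property (c) is needed only in Appendix~\ref{app:minimax}.

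\begin{lemma}
\label{lem:ridge}
Let $g$ have a ridge of order $m<d$, and let $\sigma>1$. There are smooth real functions $q_\omega$, supported in a fixed compact subset of $\Omega$, such that for large $\omega$:

\emph{(a)} they are uniformly bounded, tend to $0$ almost everywhere, and $\|q_\omega\|_{L^2}\leq C\omega^{-1/2}$;

\emph{(b)} $|\langle\cS g,q_\omega\rangle|\geq c\,\omega^{d-m-1}$;

\emph{(c)} $|\partial^\beta q_\omega|\leq e^{C\omega}C^{|\beta|}|\beta|!^\sigma$ for all $\beta$.
\end{lemma}

\begin{proof}
Since $u_+^m$ is not a polynomial, its $d$th derivative is a nonzero tempered distribution. Functions with compactly supported Fourier transform are dense in the Schwartz space. Hence there is a real Schwartz function $\rho$ of this kind with
\[
I=\int_0^\infty u^m\rho^{(d)}(u)\,du\neq0.
\]
Take a ball around $y^*$, inside $\Omega$, on which the ridge representation holds, $v_1\partial_Th\neq0$, and $(y_1,\dots,y_{T-1},h)$ are coordinates. Let $\chi\geq0$ be compactly supported in this ball, with $\chi(y^*)>0$ and $|\partial^\beta\chi|\leq C^{|\beta|+1}|\beta|!^\sigma$. Such Gevrey cutoffs exist for every $\sigma>1$. Set $q_\omega=\chi\,\rho(\omega h)$.

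The substitution $u=\omega h$ gives (a). The function $\rho$ is entire with $|\rho(z)|\leq Ce^{C|z|}$, and $h$ is analytic, so Cauchy's estimates and Leibniz's rule give (c).

For (b), the contribution of $g^0$ is $\int(\cS g^0)q_\omega=O(\omega^{-1})=o(\omega^{d-m-1})$. Moreover,
\[
B_tq_\omega=\sum_{i\leq2^{T-t}}\omega^i\rho^{(i)}(\omega h)\,\chi_{t,i},\qquad\chi_{1,d}=-\Psi_1a_1(\partial_Th)^d\chi,
\]
where the $\chi_{t,i}$ are smooth, compactly supported and independent of $\omega$. With $u=\omega h$, the integral of the term $(t,i)$ against $h_+^mv_t$ is $O(\omega^{i-m-1})$. The value $i=d$ occurs only for $t=1$. By dominated convergence, that integral divided by $\omega^{d-m-1}$ tends to
\[
I\int_{\{h=0\}}\frac{v_1\,\chi_{1,d}}{|\partial_Th|}\,dy_1\cdots dy_{T-1}.
\]
The integrand has constant sign and is nonzero at $y^*$, so the limit is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tf}]
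\emph{Reduction to a lasso.} Let $\bar\lambda=\lambda\alpha^2/2$ and $\mathbf W=\operatorname{diag}(\Psi_1,\dots,\Psi_T)$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the orthogonal complement of $\{\mathbf W\ell:\ell\text{ an affine sequence}\}$. The sequences $w^j_t=(t-j-1)_+$, $1\leq j\leq T-2$, satisfy $(\mathbf D_2w^j)_i=\mathbf 1_{i=j}$. Write $x=\ell+\sum_jc_jw^j$ and $z^j=\boldsymbol\Pi\mathbf Ww^j$. After minimization over $\ell$, problem~\eqref{eq:tf} on $\R^T$ becomes
\[
\min_c\ \frac12\Big\|\boldsymbol\Pi y-\sum_jc_jz^j\Big\|^2+\bar\lambda\|c\|_1,\qquad f^\lambda=\sum_jc_jz^j-\boldsymbol\Pi y.
\]
The optimality conditions are $-\langle z^j,f^\lambda\rangle\in\bar\lambda\,\partial|c_j|$. Both $\boldsymbol\Pi$ and the $z^j$ are analytic on $\Omega$ and do not depend on $y_T$.

\emph{A point where one knot appears.} Let $\delta=(1,-2,1,0,\dots,0)$, and define $y^*$ recursively by
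\[
y^*_t=b\,\Psi_t(y^*)+\bar\lambda\,\delta_t/\Psi_t(y^*).
\]
For large $b>0$ all its entries are positive. Indeed, only $\delta_2$ is negative, and $\Psi_2=\psi_1y_1^*\to\infty$ as $b\to\infty$. Since $\delta$ is orthogonal to affine sequences, $\boldsymbol\Pi y^*=\bar\lambda\mathbf W^{-1}\delta$, and so $\langle z^j,y^*\rangle=\bar\lambda\mathbf 1_{j=1}$.

Set $h=\langle z^1,y\rangle-\bar\lambda$. Near $y^*$, the choice $c_1=h_+/\|z^1\|^2$ and $c_j=0$ for $j>1$ satisfies the optimality conditions. This holds by construction for $j=1$, and by continuity for $j>1$. For $\lambda'>\lambda$, the solution near $y^*$ is $c=0$. Hence, near $y^*$,
\[
f^\lambda=-\boldsymbol\Pi y+h_+\frac{z^1}{\|z^1\|^2},\qquad f^{\lambda'}=-\boldsymbol\Pi y.
\]
Both minimizers are continuous there and equal $(b,\dots,b)$ at $y^*$, so a positivity constraint does not change these formulas.

\emph{Nondegeneracy.} As $\partial_Th=z^1_T$, it remains to check that $z^1_1$ and $z^1_T$ are nonzero. Write $z^1=\mathbf Wu$, where $u$ is $w^1$ minus an affine sequence. Then $u$ is convex and nonzero, and $\sum_t\Psi_t^2u_t\ell_t=0$ for every affine $\ell$. If $u_1\leq0$, convexity gives $\{t:u_t\leq0\}=\{1,\dots,k\}$ for some $k$. With $\ell_t=t-k-\frac12$, every $u_t\ell_t$ is nonnegative, which forces $u=0$. So $u_1>0$, and $u_T>0$ by the same argument with time reversed. Both ridges are established.

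\emph{Conclusion.} Let $g$ be $f^\lambda$ or $f^\lambda-f^{\lambda'}$. By~\eqref{eq:risk}, an unbiased estimate of the corresponding risk or risk difference would provide an unbiased estimate $V$ of $\cC_g$. Lemma~\ref{lem:stein}(ii), Lemma~\ref{lem:ridge}(a) and dominated convergence would then give $\langle\cS g,q_\omega\rangle=\int Vq_\omega\to0$. This contradicts Lemma~\ref{lem:ridge}(b), since $m=1$ and $d\geq4$.
\end{proof}

\section{Minimax lower bounds}
\label{app:minimax}

The proof realizes $q_\omega$, up to a small error, as a signed mixture of densities $p_x$ with $x\in K$ and controlled total variation. Each coordinate roughly squares the logarithm of that variation, which produces the exponent $2^T$.

Fix $x^0\in K$, and write $p^j=p^j_{x^0}$. For a smooth $w$ on $\Omega_j$ and $a\geq0$, set
\[
\|w\|_a^2=\int(1+\|y\|^2)^a\,\frac{|w|^2}{p^j}\,dy,\qquad\tn{w}_a=\|w\|_a+\sum_{t\leq j}\|A_t^jw\|_a .
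\]
Let $\cQ_j(N)$ be the set of functions $\sum_{|\nu|\leq N}c_\nu\,\partial_x^\nu p_x^j|_{x=x^0}$ with real coefficients satisfying $\sum_\nu|c_\nu|\leq e^N$.

\begin{lemma}
\label{lem:approx}
Fix $\sigma>1$, $\theta>2\sigma$, $R\geq1$ and a compact set $\Sigma\subset\Omega_j$. For all sufficiently large $a$, every real smooth $\eta$ supported in $\Sigma$ and satisfying
\begin{equation}
\label{eq:gevrey}
|\partial^\beta\eta|\leq e^aR^{|\beta|}|\beta|!^\sigma\quad\text{for all }\beta
\end{equation}
admits $Q\in\cQ_j(a^{\theta^j})$ with $\tn{\eta-Q}_a\leq e^{-a}$.
\end{lemma}

\begin{proof}
The proof is by induction on $j$. For $j=0$, $\eta$ is a number and $Q=\eta$ works. Let $j\geq1$. Choose $2\sigma<\theta_1<\theta_2<\theta$, and put $N=\lceil a^{\theta_1}\rceil$ and $a'=a^{\theta_2}$. Let $\Sigma'$ be the projection of $\Sigma$ on $y'=(y_1,\dots,y_{j-1})$, and let $\varepsilon=r_j/\alpha$, computed at $x^0$. Constants below depend neither on $a$ nor on $\eta$.

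Let $H_i$ be the orthonormal Hermite polynomials for $\xi\sim\mathcal N(0,1)$. The recurrence $\xi H_i=\sqrt{i+1}H_{i+1}+\sqrt iH_{i-1}$ gives
\begin{equation}
\label{eq:hermite}
\E\big[(1+\xi^2)^bH_i(\xi)^2\big]\leq\big(5+4(i+b)\big)^{b+1},\qquad b\geq0.
\end{equation}
In the affine coordinates $(y',\varepsilon)$, the function $u=\eta/\varphi_\alpha(r_j)$ satisfies $|\partial^\beta u|\leq e^aC^{|\beta|+1}|\beta|!^\sigma$. The same bound holds for its coefficients $u_i(y')=\E[u(y',\xi)H_i(\xi)]$, which are supported in $\Sigma'$. The Hermite expansion of $u$ reads
\begin{equation}
\label{eq:series}
\eta=\sum_{i\geq0}u_i(y')H_i(\varepsilon)\varphi_\alpha(r_j).
\end{equation}

\emph{Terms $i>N$.} Gaussian integration by parts gives $u_i=\sqrt{(i-l)!/i!}\;\E[\partial_\varepsilon^lu\,H_{i-l}]$. For $l\leq i/2$ and $|\beta|\leq d$, it follows that $|\partial^\beta u_i|\leq Ce^a(Cl^\sigma/\sqrt i)^l$. Taking $l=\lfloor c\,i^{1/(2\sigma)}\rfloor$ with $c$ small yields
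\[
|\partial^\beta u_i|\leq C\exp\big(a-c\,i^{1/(2\sigma)}\big),\qquad|\beta|\leq d.
\]
The operators $A_t^j$ have order at most $d$, and on $\Sigma'\times\R$ their coefficients are bounded by a polynomial in $\varepsilon$. Also, the derivative in $\varepsilon$ of $H_i\varphi_\alpha(r_j)$ is $-\sqrt{i+1}H_{i+1}\varphi_\alpha(r_j)$. By~\eqref{eq:hermite}, the $i$th term of~\eqref{eq:series} therefore has norm $\tn{\cdot}_a$ at most
\[
\exp\big(Ca\log i-c\,i^{1/(2\sigma)}\big).
\]
For $i>N$ one has $a\leq i^{1/\theta_1}$, and $\theta_1>2\sigma$. These bounds thus sum to at most $e^{-a}/2$ for large $a$. Applying $A_t^j$ term by term is legitimate, because~\eqref{eq:series} converges in the sense of distributions.

\emph{Terms $i\leq N$.} Let
\[
k_i=\partial_{x_j}^i\varphi_\alpha(y_j-x_j\Psi_j)\big|_{x_j=x_j^0}=\sqrt{i!}\,(\Psi_j/\alpha)^iH_i(\varepsilon)\varphi_\alpha(r_j).
\]
The $i$th term of~\eqref{eq:series} equals $\eta_ik_i$, with $\eta_i=u_i(\alpha/\Psi_j)^i/\sqrt{i!}$. The function $1/\Psi_j$ is bounded on a complex neighborhood of $\Sigma'$. Cauchy's estimates and Leibniz's rule give, for a constant $R'$ and large $a$,
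\[
|\partial^\beta\eta_i|\leq e^aC^{N+1}R'^{\,|\beta|}|\beta|!^\sigma\leq e^{a'}R'^{\,|\beta|}|\beta|!^\sigma .
\]
By induction there is $Q_i\in\cQ_{j-1}(a^{\theta_2\theta^{j-1}})$ such that $w_i=\eta_i-Q_i$ satisfies $\tn{w_i}_{a'}\leq e^{-a'}$. For large $a$, the function $Q=\sum_{i\leq N}Q_ik_i$ belongs to $\cQ_j(a^{\theta^j})$.

Differentiating Lemma~\ref{lem:op}(ii), at horizon $j$, with respect to $x_j$ gives
\[
A_t^j(w_ik_i)=(A_t^{j-1}w_i)\,k_i\quad(t<j),\qquad A_j^j(w_ik_i)=w_i\,(x_j^0k_i+i\,k_{i-1}).
\]
For $i\leq N$, inequality~\eqref{eq:hermite} yields
\[
\int(1+\|y\|^2)^a\frac{k_i^2}{\varphi_\alpha(r_j)}\,dy_j\leq e^{CN\log N}(1+\|y'\|^2)^{a+N}.
\]
Since $a+N\leq a'$, it follows that $\tn{w_ik_i}_a\leq e^{CN\log N-a'}$. As $\theta_2>\theta_1$, these bounds also sum to at most $e^{-a}/2$ for large $a$.
\end{proof}

For a finitely supported signed measure $\mu$, let $\|\mu\|$ be its total variation norm, and write $p_\mu=\int p_x\,d\mu(x)$ and $p_{\mu,t}=\int x_tp_x\,d\mu(x)$.

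\begin{lemma}
\label{lem:measure}
For large $N$ and every $Q\in\cQ_T(N)$, there is a finitely supported signed measure $\mu$ on $K$ with
\[
\|\mu\|\leq\exp(CN\log^2N),\qquad\|p_\mu-Q\|_0+\sum_t\|p_{\mu,t}-A_tQ\|_0\leq1.
\]
\end{lemma}

\begin{proof}
The function $\log(p_x/p_{x^0})$ is a quadratic polynomial in $y$ whose coefficients tend to $0$ as $x\to x^0$. Hence $F(x)=(p_x,x_1p_x,\dots,x_Tp_x)$ is bounded and holomorphic, for the norm $\|\cdot\|_0$, on a complex polydisc of some radius $\delta_0$ around $x^0$. Let $c_\nu$ be the coefficients of $Q$, and let $\ell(G)=\sum_\nu c_\nu\partial^\nu G(x^0)$. Differentiating $A_tp_x=x_tp_x$ in $x$ shows that $\ell(F)=(Q,A_1Q,\dots,A_TQ)$.

Put $L=(2e)^T$, and fix $\delta\leq\delta_0/(2L)$ such that $x^0+[-\delta,\delta]^T\subset K$. Let $I_M$ be tensor Lagrange interpolation on this cube, with $M+1$ equispaced nodes per coordinate. On the polydisc $U$ of radius $\delta$, the moduli of the Lagrange basis polynomials sum to at most $((2M)^M/M!)^T\leq L^M$. The operator $I_M$ reproduces the Taylor polynomial of $F$ of degree $M$, whose remainder on $U$ is at most $C(\delta/\delta_0)^M$. Therefore $F-I_MF$ has norm at most $C2^{-M}$ on $U$.

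By Cauchy's estimates, $\ell$ has norm at most $e^{CN\log N}$ with respect to the supremum on $U$. The functional $\ell\circ I_M$ is integration against a real signed measure $\mu$ on the nodes. This measure satisfies $\|\mu\|\leq e^{CN\log N}L^M$, and $\int F\,d\mu-\ell(F)$ has norm at most $Ce^{CN\log N}2^{-M}$. Taking $M=\lceil N\log^2N\rceil$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{A perturbation that changes the risk much more than the law.} Fix $\kappa>2^T$ with $(2^T-2m-1)/\kappa>\gamma$. Then fix $\sigma>1$ and $\theta>2\sigma$ with $\theta^T<\kappa$. Let $q=\sqrt\omega\,q_\omega$, with $q_\omega$ from Lemma~\ref{lem:ridge}. It satisfies $\|q\|_0\leq C$, and~\eqref{eq:gevrey} with $a=C\omega$. For large $\omega$, Lemmas~\ref{lem:approx} and~\ref{lem:measure} provide $\mu$ such that
\[
\|\mu\|\leq e^{\omega^\kappa},\qquad\|p_\mu-q\|_0+\sum_t\|p_{\mu,t}-A_tq\|_0\leq2.
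\]
By~\eqref{eq:risk}, $\cR(x)=\E_xG+2\cC_g(x)$ for a polynomially bounded $G$. In particular, $\cR$ is bounded on $K$. The Cauchy--Schwarz inequality and the identity $B_t=y_t-\Psi_tA_t$ give
\[
\int\cR\,d\mu=\int G\,p_\mu+2\sum_t\int g_t\,(y_t\,p_\mu-\Psi_t\,p_{\mu,t})=2\langle\cS g,q\rangle+O(1).
\]
Moreover, $|\mu(K)|=|\int p_\mu|\leq\|p_\mu\|_0\leq C$. Subtract $\mu(K)\delta_{x^0}$ from $\mu$, change its sign if needed, and take $\omega=(\frac14\log n)^{1/\kappa}$. By Lemma~\ref{lem:ridge}(b), for large $n$,
\[
\mu(K)=0,\qquad\|\mu\|\leq2n^{1/4},\qquad\|p_\mu\|_0\leq C,\qquad\Delta:=\int\cR\,d\mu\geq c\,\omega^{d-m-1/2}.
\]
Thus $\Delta\to\infty$, and $\Delta^2/(\log n)^\gamma\to\infty$ by the choice of $\kappa$.

\emph{Two priors.} For a fixed $w\in(0,\frac12)$ and a probability measure $\pi'$ on $K$, set
\[
\pi=w\,\delta_{x^0}+w\,\frac{|\mu|}{\|\mu\|}+(1-2w)\pi',\qquad\pi_\pm=\pi\pm\frac{\mu}{\sqrt n}.
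\]
For (i), take $\pi'=\delta_{x^0}$. For (ii), take $\pi'$ on two fixed points where $\cR$ has opposite signs, with weights such that $\int\cR\,d\pi=0$. Since $\cR$ is bounded, this is possible for a small $w$ independent of $n$.

For large $n$, both $\pi_\pm$ are probability measures and are at least $w\delta_{x^0}$. Hence
\[
\chi^2(p_{\pi_+},p_{\pi_-})\leq\frac{4\|p_\mu\|_0^2}{wn}\leq\frac Cn .
\]
Draw $x^1,\dots,x^n$ independently from $\pi_+$, or independently from $\pi_-$. The Kullback--Leibler divergence $\mathrm{KL}$ between the two resulting laws of the data is at most $C$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$~\cite[Lemma~2.6]{tsybakov}, and so to at least a constant $c_0>0$.

\emph{Reduction to testing.} Under $\pi_\pm$, the sum $S=\sum_i\cR(x^i)$ has mean $n\int\cR\,d\pi\pm\sqrt n\Delta$ and variance $O(n)$. With probability $1-o(1)$, it lies within $\sqrt n\Delta/2$ of its mean.

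For (i), consider the test that compares $\cO$ with $n\int\cR\,d\pi$. Whenever it errs and $S$ is that close to its mean, $|\cO-S|\geq\sqrt n\Delta/2$. Under one of the two priors this has probability at least $c_0/2-o(1)$. The worst-case mean squared error is therefore at least $c\,n\Delta^2$.

For (ii), a selector guesses the sign of $S$, and this guess defines a test. Whenever the test errs and $S$ is that close to its mean, the regret is $|S|\geq\sqrt n\Delta/2$. The worst-case expected regret is therefore at least $c\sqrt n\Delta$.
\end{proof}

\end{document}
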